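\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\ep}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title{Pointwise asymptotics for the multitaper spectral window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the pointwise shape of the spectral window of Thomson's multitaper estimator. For $N$ observations, bandwidth $W$ and $K=\lfloor 2NW\rfloor$ tapers, Abreu and Romero showed that the window differs from an ideal band-pass kernel by $O(\log N/K)$ in $L^1$, and they asked for an $L^\infty$ version. We describe the deviation from the ideal shape at every frequency by one explicit profile, with relative error $O(1/\log(N\sin2\pi W))$, uniformly in $N$ and $W$. This order of error is optimal. A one-parameter family of profiles describes the window for every number of tapers. We deduce the asymptotics of all $L^p$ errors, the leading term of the leakage bias, and error estimates for the acquisition of off-grid frequencies.
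\end{abstract}

\maketitle

\section{Introduction}

Thomson's multitaper estimator \cite{Th} averages periodograms tapered with the \emph{discrete prolate spheroidal sequences} \cite{Sl78}. Its bias is governed by the \emph{spectral window}, an average of squared Slepian functions. The same function measures how well these sequences capture an off-grid sinusoid \cite{DW}. Abreu and Romero \cite{AR} proved that, for the critical number of tapers, the window is close in $L^1$ to an ideal band-pass kernel. Motivated by the frames of \cite{HL}, they asked for an $L^\infty$ version of their theorem \cite[Section 6]{AR}.

We answer this question with an asymptotic formula that holds \emph{at every frequency}, including the edge of the band, and \emph{for every number of tapers}.

The estimate of \cite{AR} has been improved before. The eigenvalue bounds of Karnik, Romberg and Davenport \cite[Corollary 2]{KRD1} replace its factor $\log N$ by $\log(NW)$. Choices of fewer tapers are studied in \cite{KRD2}, and general acquisition domains in \cite{AnR,RS}. These works control integrals of the window. The closest pointwise result that we know is due to Wu \cite{Wu}, who proves upper bounds for individual Slepian functions. For $W=N^{-\beta}$ and nearly critical numbers of tapers, he also gives the leading correction to the window at the single frequency $\xi=0$.

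\section{Thomson's multitaper method}
\label{sec_method}

Let $I=[-1/2,1/2]$ and $0<W<1/2$. The tapers $v^{(0)},\dots,v^{(N-1)}$ are the orthonormal eigenvectors of the $N\times N$ matrix with entries $\frac{\sin 2\pi W(m-n)}{\pi(m-n)}$, whose eigenvalues are $1>\lambda_0>\dots>\lambda_{N-1}>0$. The \emph{Slepian functions} are
\[
U_k(\xi)=\gamma_k\sum_{n=0}^{N-1}v^{(k)}_ne^{2\pi i(n-\frac{N-1}{2})\xi},
\]
where $\gamma_k\in\{1,i\}$ makes $U_k$ real. They satisfy $\int_IU_k^2=1$, $\int_{-W}^WU_k^2=\lambda_k$ and $\sum_{k=0}^{N-1}U_k^2=N$. For a centered stationary process $X$ with spectral density $S$, Thomson's estimator is
\[
\widehat S_{(K)}(\xi)=\frac1K\sum_{k=0}^{K-1}\Big|\sum_{n=0}^{N-1}X(n)v_n^{(k)}e^{-2\pi i\xi n}\Big|^2 .
\]
Its expectation is $S*\frac1K\rho_K$, where $\rho_K=\sum_{k=0}^{K-1}U_k^2$. For $K=\lfloor2NW\rfloor$, \cite[Theorem 2.1]{AR} states that
\begin{equation}\label{eq_AR}
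\Big\|\frac1K\rho_K-\frac1{2W}\one_{[-W,W]}\Big\|_{L^1(I)}\lesssim\frac{\log N}{K}.
\end{equation}

To describe $\rho_K$ itself, we use the parameter and the coordinate
\[
c=N\sin2\pi W,\qquad x=x(\xi)=N\,\frac{\cos2\pi\xi-\cos2\pi W}{\sin2\pi W}.
\]
Thus $x\ge0$ exactly on the band, and $x\approx2\pi N(W-|\xi|)$ near its edge. \emph{Throughout the article, $c$ is assumed to exceed a sufficiently large absolute constant.} The constants implied by $O$, $\lesssim$ and $\asymp$ are absolute unless a subscript says otherwise, and $\br{t}=1+|t|$.

The limiting profiles do not depend on $N$ or $W$. For $a,x\in\mathbb R$ they are
\begin{equation}\label{eq_Phi}
\Phi_a(x)=\int_{-\infty}^a\psi_x(\ep)\,d\ep,\qquad
\psi_x(\ep)=\frac1{2\pi}\bigg|\int_{\mathbb R}\frac{e^{i\frac x2\tanh\frac r2+i\ep r}}{2\cosh\frac r2}\,dr\bigg|^2 .
\end{equation}

\begin{theorem}[Spectral leakage profile]\label{th_main}
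Let $K=\lfloor2NW\rfloor$ and $\Phi=\Phi_0$. For every $\xi\in I$, with $x=x(\xi)$,
\begin{equation}\label{eq_main}
\frac{\rho_K(\xi)}N-\one_{[-W,W]}(\xi)=\big(\Phi(x)-\one_{[0,\infty)}(x)\big)\Big(1+O\Big(\frac1{\log c}\Big)\Big),
\end{equation}
and $O$ cannot be replaced by $o$. The profile satisfies $\Phi(x)+\Phi(-x)=1$ and, for $x\geq0$,
\begin{equation}\label{eq_profile}
\frac12\ge1-\Phi(x)\asymp\frac1{1+x},\qquad
x\big(1-\Phi(x)\big)=\frac{\log2}{\pi}+O\Big(\frac1{\log(2+x)}\Big).
\end{equation}
\end{theorem}

In particular, as $c$ and $|x|$ tend to infinity in any manner,
\[
\rho_K(\xi)-N\one_{[-W,W]}(\xi)\sim\frac{\log2}{\pi}\,\frac{\sin2\pi W}{\cos2\pi W-\cos2\pi\xi}.
\]
The inequality \eqref{eq_AR} becomes an asymptotic equality in every $L^p$ norm.

\begin{corollary}\label{cor_norms}
Let $K=\lfloor2NW\rfloor$ and $1<p\le\infty$. Then
\begin{align*}
\Big\|\frac1K\rho_K-\frac1{2W}\one_{[-W,W]}\Big\|_{L^1(I)}&=\frac{2\log2}{\pi^2}\,\frac{\log c}{K}+O\Big(\frac1K\Big),\\
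\Big\|\frac1K\rho_K-\frac1{2W}\one_{[-W,W]}\Big\|_{L^p(I)}&=\frac{N^{1-1/p}}{K}\Big(C_p+O_p\Big(\frac1{\log c}\Big)\Big),
\end{align*}
where $C_p=(2/\pi)^{1/p}\|1-\Phi\|_{L^p(0,\infty)}$, so that $C_\infty=1/2$. Moreover,
$\min_{|\xi|\le W}\rho_K(\xi)=(\frac12+O(1/\log c))N$.
\end{corollary}

The $L^1$ norm depends essentially only on the eigenvalues. For fixed $W$, its leading constant can also be read off from Slepian's eigenvalue asymptotics \cite{Sl78}; compare \cite{LW}. The other statements concern the eigenfunctions.

To treat an arbitrary number of tapers, recall from \cite{Sl78} that, with $\omega=2\pi\xi$,
\begin{equation}\label{eq_slepian}
\frac{d}{d\omega}\Big[(\cos\omega-\cos2\pi W)\frac{dU_k}{d\omega}\Big]+\Big[\frac{N^2-1}4\cos\omega-\theta_k\Big]U_k=0 .
\end{equation}
Here $\theta_0>\dots>\theta_{N-1}$ are the eigenvalues of the tridiagonal matrix from which the tapers are usually computed. We normalize them as
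\[
\ep_k=\frac1c\Big(\frac{N^2-1}{4}\cos2\pi W-\theta_k\Big).
\]

\begin{theorem}[Any number of tapers]\label{th_all}
Let $1\le K\le N-1$ and $a=\ep_K$. For every $\xi\in I$, with $x=x(\xi)$,
\begin{equation}\label{eq_all}
\Big|\frac{\rho_K(\xi)}N-\Phi_a(x)\Big|\lesssim\frac1{\log c}\cdot\frac{1+|a|}{1+|a|+|x|}.
\end{equation}
If $|K-2NW|\le\sqrt c$, then
\begin{equation}\label{eq_loc}
|a|\le\sqrt c\quad\text{and}\quad K-2NW=\frac2\pi\,a\log\frac{c}{\br a}+O(\br a).
\end{equation}
For all real $a$ we have $\Phi_a(x)=1-\Phi_{-a}(-x)$ and, if $x\ge2\br a$,
\begin{equation}\label{eq_tail}
x\big(1-\Phi_a(x)\big)=\frac1\pi\log\big(1+e^{-2\pi a}\big)+O\Big(\frac{\br a}{\log(x/\br a)}\Big).
\end{equation}
\end{theorem}

At $\xi=0$, where $x=N\tan\pi W$, this recovers the asymptotics of $\rho_K(0)$ given after Theorem 1.1 in \cite{Wu}.

\section{Analysis of Thomson's spectral window}
\label{sec_analysis}

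We use two more facts from \cite{Sl78}. First, $U_k$ has the parity of $k$ and exactly $k$ zeros in $(-W,W)$. Second, $U_k^2$ is invariant under the \emph{reflection}
\[
(W,\xi,k)\mapsto(\tfrac12-W,\ \tfrac12-\xi,\ N-1-k).
\]
The reflection exchanges the band with its complement and preserves $c$. It changes the signs of $x$ and, by \eqref{eq_slepian}, of $\ep_k$. We write
\[
L=\log2c,\qquad R=\log L,\qquad h=\frac{\pi}{2L},\qquad\mu_k=\frac{U_k(W)^2}{N},
\]
\[
\Lambda(\ep)=\frac1{1+e^{2\pi\ep}},\qquad w(\ep)=-\Lambda'(\ep)=\frac{\pi}{2\cosh^2\pi\ep}.
\]

Let $\alpha=2\pi W$ and $z_*=N\alpha\ge c$. We parametrize the band by $z=2\pi N(W-\xi)\in[0,2z_*]$. As a function of $z$,
\begin{equation}\label{eq_x}
x=\frac{2N}{\sin\alpha}\sin\frac z{2N}\,\sin\Big(\alpha-\frac z{2N}\Big),\qquad
x'^2=1-\frac{2\cos\alpha}{c}\,x-\frac{x^2}{N^2}.
\end{equation}
This function increases on $[0,z_*]$ and is symmetric about $z_*$. The primitive of $1/x$ with $\ell(z_*)=L$ is
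\[
\ell(z)=\log\frac{2c\sin(z/2N)}{\sin(\alpha-z/2N)}.
\]
On $[0,z_*]$ we have $\sin(\alpha-z/2N)\ge\frac12\sin\alpha$, and hence $x\ge z/\pi$. Taylor expansion gives, for $0<z\le c$,
\begin{equation}\label{eq_xz}
x/z=1+O(z/c),\qquad x'=1+O(z/c),\qquad\ell=\log z+O(z/c).
\end{equation}

The argument rests on three lemmas, which are proved in Section \ref{sec_tech}.

\begin{lemma}[Eigenvalues]\label{lem_eig}
\leavevmode
\begin{itemize}
\item[(a)] Statement \eqref{eq_loc} holds. Also $\ep_0<-2R$ and $\ep_{N-1}>2R$.
\item[(b)] If $|\ep_k|\le R$, then the numbers $|\ep_{k\pm1}-\ep_k|$, $\mu_k$, $\lambda_k$, $1-\lambda_k$ equal respectively $h$, $hw(\ep_k)$, $\Lambda(\ep_k)$, $1-\Lambda(\ep_k)$, up to factors $1+O(\br{\ep_k}^2/L)$.
\item[(c)] If $\ep_k\ge0$ and $|\xi|\le W$, then $U_k(\xi)^2/N\lesssim\mu_k\br{\ep_k}/\br x$.
\item[(d)] $\sum_{\ep_k\ge R}\ep_k^2\mu_k\lesssim1/L$.
\end{itemize}
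\end{lemma}

\begin{lemma}[Profiles]\label{lem_prof}
\leavevmode
\begin{itemize}
\item[(a)] $\psi_x$ is a probability density with second moment at most $\br x^2$. Moreover, $\Phi_a(x)=1-\Phi_{-a}(-x)$ and $|\partial_x\Phi_a(x)|\le1$.
\item[(b)] For $x>0$, $\psi_x(\ep)\lesssim\Lambda(\ep)\min\{1,\br\ep/x\}$ and $0<1-\Phi_0(x)\le1/2$.
\item[(c)] Formula \eqref{eq_tail} holds.
\end{itemize}
\end{lemma}

The third lemma is the key step. For $0\le\xi<W$ and $s>0$, consider the measures
\begin{equation}\label{eq_tau}
\tau=\frac{x}{2\pi N}\sum_{k=0}^{N-1}\frac{U_k(\xi)^2}{\lambda_k}\,\delta_{\ep_k},\qquad
d\tau^0_s=\frac{s\,\psi_s(\ep)}{2\pi\Lambda(\ep)}\,d\ep .
\end{equation}

\begin{lemma}[Local Weyl law]\label{lem_weyl}
For each $0\le\xi<W$ there is $s>0$, with $|s-x|+|s/x-1|\lesssim1/(L\br x)$, such that
\[
\big|(\tau-\tau_s^0)([a,b))\big|\lesssim\frac{\min\{x,\,1+|a|+|b|\}}{L},\qquad-L\br x\le a<b\le R .
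\]
\end{lemma}

\subsection{Proof of Theorem \ref{th_all}}
Only \eqref{eq_all} is not contained in the lemmas. Fix $0\le\xi<W$. For any real $a$, put
\[
F(a)=\frac1N\sum_{\ep_k\ge a}U_k(\xi)^2,\qquad E=\frac1L\min\Big\{1,\frac{\br a}x\Big\}.
\]
We will show that
\begin{equation}\label{eq_F}
F(a)=1-\Phi_a(x)+O(E).
\end{equation}
For $a=\ep_K$ this is \eqref{eq_all} inside the band and, by continuity, at its edge. By continuity of $\Phi_a$ and $E$ in $a$, \eqref{eq_F} also holds for the sum over $\ep_k>a$. Reflection turns that version into \eqref{eq_all} outside the band.

\textbf{Step 1}. By Lemma \ref{lem_eig}(c),(d) and Lemma \ref{lem_prof}(b),
\begin{equation}\label{eq_FR}
F(R)+\big(1-\Phi_R(x)\big)\lesssim\frac1{L\br x}\le E.
\end{equation}
This proves \eqref{eq_F} for $a\ge R$.

\textbf{Step 2}. Let $-L\br x\le a<R$. Since $\Lambda(\ep)=\int_\ep^\infty w$, Lemma \ref{lem_weyl} gives
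\[
\int_{[a,R)}\Lambda\,d(\tau-\tau^0_s)=\int_a^\infty w(b)\,(\tau-\tau_s^0)\big([a,\min\{b,R\})\big)\,db=O(xE).
\]
By Lemma \ref{lem_prof}(a) and \eqref{eq_FR}, it follows that
\[
T:=\frac{2\pi}x\int_{[a,R)}\Lambda\,d\tau=\frac sx\big(\Phi_R(s)-\Phi_a(s)\big)+O(E)=1-\Phi_a(x)+O(E).
\]
In particular, $T\lesssim LE$ by \eqref{eq_tail}.

The sum $F(a)-F(R)$ is obtained from $T$ by replacing $\Lambda(\ep_k)$ with $\lambda_k$. If $\ep_k<0$, then $\lambda_k=\Lambda(\ep_k)(1+O(1/L))$. For $\ep_k\ge-R$ this follows from the formula for $1-\lambda_k$ in Lemma \ref{lem_eig}(b). For $\ep_k<-R$, both $\lambda_k$ and $\Lambda(\ep_k)$ are $1-O(1/L)$ by monotonicity. These indices therefore change $T$ by $O(T/L)=O(E)$. By Lemma \ref{lem_eig}(b),(c), the other indices change it by at most a constant times
\[
\frac1{L\br x}\sum_{0\le\ep_k<R}h\,w(\ep_k)\br{\ep_k}^3\lesssim\frac1{L\br x}.
\]
Together with \eqref{eq_FR}, this proves \eqref{eq_F}.

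\textbf{Step 3}. Let $a<a_0:=-L\br x$, so that $E=1/L$. By Chebyshev's inequality, $\Phi_a(x)\le\Phi_{a_0}(x)\le L^{-2}$. By Step 2, $1\ge F(a)\ge F(a_0)=1-O(1/L)$. Hence \eqref{eq_F} holds again. \qed

\subsection{Proof of Theorem \ref{th_main}}
The properties of $\Phi$ follow from Lemma \ref{lem_prof}. For bounded $x$, the lower bound in \eqref{eq_profile} comes from positivity and continuity.

By \eqref{eq_loc}, $\ep_K=O(1/L)$. Lemma \ref{lem_prof}(a),(b) then shows that $\Phi_{\ep_K}(x)-\Phi(x)=O(1/(L\br x))$. So \eqref{eq_all} gives
\[
\rho_K(\xi)/N=\Phi(x)+O\big(1/(L\br x)\big),
\]
which is equivalent to \eqref{eq_main} by \eqref{eq_profile}.

For optimality, let $2NW=K$ be an integer. The number $\rho_{K-1}(W)$ is the limit of the edge values of the critical sums as the bandwidth increases to $W$. By Lemma \ref{lem_eig}(b), $\rho_K(W)-\rho_{K-1}(W)=N\mu_{K-1}\asymp N/L$. These two numbers cannot both be $N/2+o(N/L)$. \qed

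\subsection{Proof of Corollary \ref{cor_norms}}
Let $d=\rho_K-N\one_{[-W,W]}$. The function $\rho_K-\frac K{2W}\one_{[-W,W]}$ differs from $d$ by at most $(N/K)^{1-1/p}$ in $L^p$, for $1\le p\le\infty$. As $K\gtrsim c$, it suffices to compute $\|d\|_p$.

Since $0\le\rho_K\le N$ and $|\int_Id|\le1$, we have $\|d\|_1=2\sum_{k\ge K}\lambda_k+O(1)$. Integrating \eqref{eq_FR} over the band gives
\[
\sum_{\ep_k\ge R}\lambda_k\lesssim\frac1L\int_0^{z_*}\frac{dz}{1+x}\lesssim1 .
\]
By Lemma \ref{lem_eig}(b), the other terms form a Riemann sum, so that
\begin{equation}\label{eq_sum}
\sum_{k\ge K}\lambda_k=\frac1h\int_0^\infty\Lambda+O(1)=\frac{\log2}{\pi^2}\log c+O(1).
\end{equation}

For $1<p<\infty$, split the integral at $z=\sqrt c$. By \eqref{eq_xz}, \eqref{eq_profile} and $x\ge z/\pi$,
\[
2\pi N\int_0^W\big(1-\Phi(x(\xi))\big)^p\,d\xi=\int_0^\infty(1-\Phi)^p+O_p\big(c^{-1/2}+c^{-(p-1)/2}\big).
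\]
By parity and reflection, the other three intervals between $0,\pm W,\pm\frac12$ give the same asymptotic contribution. Now apply \eqref{eq_main}. The statements on $p=\infty$ and on the minimum follow from \eqref{eq_main}, \eqref{eq_profile} and $\Phi(0)=1/2$. \qed

\section{The bias of Thomson's multitaper}

In \cite{AR}, the part of the bias caused by leakage is bounded by $O(\log N/K)$. For smooth spectra, Theorem \ref{th_main} identifies its leading term as $W\to0$ and $NW\to\infty$.

\begin{theorem}
Let $S$ be periodic and $C^2$, let $K=\lfloor2NW\rfloor$, and put $S_\xi(t)=\frac12(S(\xi+t)+S(\xi-t))$. Then
\begin{align*}
\mathbb E\widehat S_{(K)}(\xi)=\frac1{2W}\int_{-W}^WS_\xi
&+\frac{\log2}\pi\,\frac{\sin2\pi W}{K}\int_I\frac{S_\xi(t)-S_\xi(W)}{\cos2\pi W-\cos2\pi t}\,dt\\
&+O\Big(\frac{\|S''\|_\infty}N\Big(W+\frac1{\log c}\Big)\Big).
\end{align*}
\end{theorem}

\begin{proof}
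Let $G=S_\xi-S_\xi(W)$, and let $d$ be as above. The window and the ideal kernel are even and have integral $1$, so
\[
\mathbb E\widehat S_{(K)}(\xi)-\frac1{2W}\int_{-W}^WS_\xi=\frac1K\int_Id(t)G(t)\,dt+\frac{2NW-K}{2WK}\int_{-W}^WG .
\]
Since $G'(0)=G'(1/2)=0$, we have $|G'(t)|\lesssim\|S''\|_\infty|\sin2\pi t|$. Hence $|G(t)|\lesssim\|S''\|_\infty|\cos2\pi t-\cos2\pi W|$, and the last term is $O(\|S''\|_\infty W/N)$. By Theorem \ref{th_main},
\[
d(t)=\frac{\sin2\pi W}{\cos2\pi W-\cos2\pi t}\Big(\frac{\log2}\pi+O\Big(\frac1L+\frac1{\log(2+|x(t)|)}\Big)\Big).
\]
The error in the parentheses has integral $O(1/L)$, because $|x|\le\sqrt c$ only on a set of measure $O(\sqrt c/N)$. Finally, $\sin(2\pi W)/K\lesssim1/N$.
\end{proof}

\section{Compressive acquisition of multi-band signals}

Let $\xi_1,\dots,\xi_J$ be the centers of the active bands of a signal, and let $K=\lfloor2NW\rfloor$. Following \cite{DW}, let $P$ be the orthogonal projection of $\mathbb C^N$ onto the span of the vectors $(e^{2\pi i\xi_jn}v_n^{(k)})_n$ with $j\le J$ and $k<K$. Pointwise information on the window allows us to treat arbitrary spectra, including single off-grid lines.

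\begin{theorem}
Let $X$ be a centered stationary process with spectral measure $\sum_j\sigma_j(\cdot-\xi_j)$, where the $\sigma_j$ are positive measures on $[-W,W]$ whose masses add up to $1$. Then $\mathbf X=(X(0),\dots,X(N-1))$ satisfies
\[
\frac{\mathbb E\|\mathbf X-P\mathbf X\|^2}{\mathbb E\|\mathbf X\|^2}\le\Big(1+O\Big(\frac1{\log c}\Big)\Big)\sum_{j=1}^J\int\big(1-\Phi(x(\xi))\big)\,d\sigma_j(\xi),
\]
with equality if $J=1$.
\end{theorem}

\begin{proof}
The squared distance from $(e^{2\pi i(\xi_j+\xi)n})_n$ to the span of the $K$ vectors with index $j$ is $N-\rho_K(\xi)$. Integrate against $\sigma_j$, sum over $j$, and use \eqref{eq_main} and $\mathbb E\|\mathbf X\|^2=N$.
\end{proof}

For flat spectra, the same argument and \eqref{eq_sum} give the bound $\frac{\log2}{\pi^2}\frac{\log c}K+O(\frac1K)$. The bound in \cite[Theorem 5.1]{AR} is $O(J\log N/K)$.

\section{Conclusions and outlook}

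With the critical number of tapers, Thomson's window has a universal transition layer of width $1/N$, where it passes through half of its ideal height. Beyond that layer, $\rho_K/N$ approaches its ideal value like $1/|x|$. The logarithm in the $L^1$ error comes from integrating this tail.

When $K$ is far below $2NW$, the leakage out of the band is very small, and \eqref{eq_all} only bounds it from above. A formula with small relative error for that quantity would be a natural complement. We have not tried to compute the implied constants.

\section{Technical lemmas}
\label{sec_tech}

\subsection{The differential equation and its model}
In the variable $z$, equation \eqref{eq_slepian} is the case $\zeta=\ep_k$ of
\begin{equation}\label{eq_Y}
(xY')'+(\nu x+\zeta)Y=0,\qquad\nu=\tfrac14(1-N^{-2}).
\end{equation}
The origin is a regular singular point with double exponent $0$. So the solutions bounded there are the multiples of one solution $Y(z;\zeta)$, which is entire in $\zeta$ and has $Y(0)=1$, $Y'(0)=-\zeta$. In particular, $U_k(\xi)=U_k(W)Y(z;\ep_k)$. By the second identity in \eqref{eq_x}, the substitution $u=\sqrt x\,Y$ gives exactly
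\begin{equation}\label{eq_u}
u''+Qu=0,\qquad Q=\frac14+\frac\zeta x+\frac1{4x^2}.
\end{equation}

By the \emph{model} we mean \eqref{eq_Y} on $(0,\infty)$ with $x=z$ and $\nu=1/4$. It also leads to \eqref{eq_u}. We denote its bounded solution by $y$, and mark its other objects with a superscript $0$. This confluent hypergeometric equation goes back to Slepian's asymptotic description of individual prolate functions \cite{Sl65,Sl78}. For real $\ep$, Euler's integral \cite[13.4.1]{DLMF} gives
\[
y(z;\ep)=e^{-iz/2}{}_1F_1(\tfrac12+i\ep;1;iz)=\frac{\cosh\pi\ep}\pi\int_{\mathbb R}\frac{e^{i\frac z2\tanh\frac r2+i\ep r}}{2\cosh\frac r2}\,dr .
\]
Hence $\psi_z(\ep)=w(\ep)y(z;\ep)^2$ and $|y|,|y'|\le\cosh\pi\ep$. By \cite[13.7.2]{DLMF}, as $z\to\infty$,
\begin{equation}\label{eq_beta}
\sqrt z\,y=\Re\big(\beta e^{i(z/2+\ep\log z)}\big)+o(1),\qquad|\beta|^2=\frac2\pi\big(1+e^{-2\pi\ep}\big),
\end{equation}
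where $\beta=\beta(\ep)=2e^{-i\pi/4-\pi\ep/2}/\Gamma(\frac12+i\ep)$.

We next use Sonin's method \cite[Section 7.31]{Sz}, which is also applied to Slepian functions in \cite{Wu}. It gives
\begin{equation}\label{eq_sonin}
Y^2\le1,\qquad xY^2\lesssim\br\ep\qquad(\ep\ge0,\ 0\le z\le z_*).
\end{equation}
Indeed, let $q=\nu x+\ep$. The function $Y^2+xY'^2/q$ starts at $1$ and has derivative $-(xq)'Y'^2/q^2\le0$. This proves the first bound. It also shows that $u'^2+Qu^2\lesssim\br\ep$ at the point where $x=1$. The latter function has derivative $Q'u^2\le0$, and $Q\ge1/4$, so the second bound follows. The same argument applies to the model. With $|y|\le\cosh\pi\ep$ for negative $\ep$, we get
\begin{equation}\label{eq_ybeta}
y(z;\ep)^2\lesssim|\beta(\ep)|^2\qquad(z\ge0,\ \ep\in\mathbb R).
\end{equation}

\subsection{Proof of Lemma \ref{lem_eig}}
Part (c) is \eqref{eq_sonin}. For the other parts, let $\ep$ be real, and consider the nonvanishing Pr\"ufer variable $Z=u-2iu'$, where $u=\sqrt x\,Y$.

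\textbf{Step 1}. For $30\br\ep\le z_1\le z\le z_*$, a continuous logarithm of $Z$ satisfies
\begin{equation}\label{eq_prufer}
\log Z(z)-\log Z(z_1)=i\int_{z_1}^z\Big(\frac12+\frac\ep x\Big)+O\Big(\frac{\br\ep^2}{z_1}\Big).
\end{equation}
To see this, put $\kappa_1=\frac12+\frac\ep x$ and $Z_1=u-iu'/\kappa_1$. Since $x\ge9\br\ep$, we have $\kappa_1\asymp1$ and $|Z_1/Z-1|\le3|\ep|/x\le1/3$. By \eqref{eq_u},
\[
\Big|\frac{Z_1'}{Z_1}-i\kappa_1\Big|\le\frac{|Q-\kappa_1^2|+|\kappa_1'|}{\kappa_1}\lesssim\frac{\br\ep^2+|\ep|x'}{x^2}.
\]
Integration proves \eqref{eq_prufer}, because $x\ge z/\pi$. The formula holds for the model too.

\textbf{Step 2}. Choose $\arg Z$ continuous in $z$, with limit $-\pi/2$ at $0$, and set $\varphi(\ep)=\arg Z(z_*)$. The argument crosses $\frac\pi2+\pi\mathbb Z$ exactly at the zeros of $Y$, and always upwards. The parity and the number of zeros of $U_k$ therefore give $\varphi(\ep_k)=k\pi/2$. Also $(u'\partial_\ep u-u\partial_\ep u')'=Y^2$, whence
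\begin{equation}\label{eq_dphi}
\varphi'(\ep)=\frac2{|Z(z_*)|^2}\int_0^{z_*}Y^2>0 .
\end{equation}

Let $|\ep|\le\sqrt c$ and $z_1=30\br\ep$. On $(0,z_1]$ we have $x\ge z/\pi$ and $\nu x+\ep\le C\br\ep$. By Sturm--Picone comparison with $J_0(2\sqrt{\pi C\br\ep z})$, the function $Y$ has $O(\br\ep)$ zeros there. Thus $\arg Z(z_1)=O(\br\ep)$, and \eqref{eq_prufer} and \eqref{eq_xz} yield
\[
\varphi(\ep)=\pi NW+\ep\log\frac c{\br\ep}+O(\br\ep).
\]
Evaluating at $\ep=\pm\sqrt c$ shows that $|K-2NW|\le\sqrt c$ forces $|\ep_K|\le\sqrt c$, and \eqref{eq_loc} follows. Since $2NW$ and $N-2NW$ are at least $c/\pi$, we also get $0<\varphi(-2R)<\varphi(2R)<(N-1)\pi/2$. This proves (a).

\textbf{Step 3}. From now on, $|\ep|\le2R$. For a small absolute constant $\delta>0$,
\begin{equation}\label{eq_gronwall}
|Y-y|+|Y'-y'|\le c^{-1/2}\qquad\text{on }[0,\delta L].
\end{equation}
On $[0,1]$, write $Y'(z)=-x(z)^{-1}\int_0^z(\nu x+\ep)Y$. By \eqref{eq_xz}, the kernel is $O(\br\ep/z)$ and differs from that of the model by $O(\br\ep/(cz))$. Gronwall's inequality bounds the left side of \eqref{eq_gronwall} by $c^{-1}e^{C\br\ep}$ there. On $[1,\delta L]$, write
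\[
Y''+(x'/x)Y'+(\nu+\ep/x)Y=0 .
\]
The coefficients are $O(1+|\ep|/z)$ and differ from those of the model by $O(\br\ep/c)$. Gronwall's inequality now gives the bound $c^{-1}e^{C\delta L+CR^2}$, which proves \eqref{eq_gronwall}.

Let $z_0=30\br\ep^2$. For the model, \eqref{eq_prufer} shows that $Z^0e^{-i(z/2+\ep\log z)}$ has a limit at infinity. By \eqref{eq_beta} the limit is $\beta$, so
\[
Z^0=\beta\exp\big(i(z/2+\ep\log z)+O(\br\ep^2/z)\big),\qquad z\ge z_0 .
\]
On $[z_0,\delta L]$ we have $|Z^0|\gtrsim1$, and $Z=Z^0+O(c^{-1/3})$ by \eqref{eq_gronwall} and \eqref{eq_xz}. Beyond $\delta L$ we apply \eqref{eq_prufer}. With $\Theta=z/2+\ep\ell(z)$, the result is
\begin{equation}\label{eq_Z}
Z=\beta\exp\Big(i\Theta+O\Big(\frac{\br\ep^2}{\min\{z,L\}}\Big)\Big),\qquad z_0\le z\le z_*.
\end{equation}

\textbf{Step 4}. By \eqref{eq_gronwall} and \eqref{eq_ybeta}, $\int_0^{z_0}Y^2\lesssim|\beta|^2\br\ep^2$. On $[z_0,z_*]$,
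\[
Y^2=\frac{|\beta|^2+\Re(\beta^2e^{2i\Theta})}{2x}+O\Big(\frac{|\beta|^2\br\ep^2}{x\min\{z,L\}}\Big).
\]
Over this interval, $1/x$ has integral $L+O(\br\ep)$, and $1/(x\min\{z,L\})$ has integral $O(1)$. The function $e^{2i\Theta}/x=-i(e^{2i\Theta})'/(x+2\ep)$ has integral $O(1)$, by parts. Thus
\begin{equation}\label{eq_norm}
\int_0^{z_*}Y^2=\tfrac12|\beta(\ep)|^2\big(L+O(\br\ep^2)\big).
\end{equation}
By \eqref{eq_dphi} and \eqref{eq_Z}, $\varphi'(\ep)=L+O(\br\ep^2)$. This gives the spacing in (b).

Next, $\lambda_k=\frac{\mu_k}\pi\int_0^{z_*}Y(z;\ep_k)^2dz$. So \eqref{eq_norm} and its reflection give
\[
\lambda_k=\frac{\mu_k\big(L+O(\br{\ep_k}^2)\big)}{\pi^2(1-\Lambda(\ep_k))},\qquad
1-\lambda_k=\frac{\mu_k\big(L+O(\br{\ep_k}^2)\big)}{\pi^2\Lambda(\ep_k)} .
\]
Adding these identities determines $\mu_k$, since $w=2\pi\Lambda(1-\Lambda)$. Substituting back completes (b).

\textbf{Step 5}. Since $Y'(0)=-\ep$, the derivative $dU_k/d\omega$ at $\xi=W$ equals $N\ep_kU_k(W)$. By Parseval's identity in the basis $(v^{(k)})$,
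\[
\sum_{k=0}^{N-1}\ep_k^2\mu_k=\frac1{N^3}\sum_{n=0}^{N-1}\Big(n-\frac{N-1}2\Big)^2\le\frac1{12}.
\]
By (b), the terms with $|\ep_k|<R$ form a Riemann sum equal to $\int_{\mathbb R}\ep^2w(\ep)\,d\ep+O(1/L)=\frac1{12}+O(1/L)$. This proves (d). \qed

\subsection{Green's functions}
Let $\zeta$ have imaginary part $\eta>0$. Let $u_-=\sqrt x\,Y(\cdot\,;\zeta)$ and $u_+(z)=u_-(2z_*-z)$. For the model, let $u_-^0=\sqrt z\,y$, and let $u^0_+$ be the solution asymptotic to $e^{i(z/2+\zeta\log z)}$ at infinity. The latter is a multiple of the Whittaker function $W_{i\zeta,0}(-iz)$ and is entire in $\zeta$. For both equations, put
\[
m_\pm=\pm\frac{u_\pm'}{u_\pm},\qquad g=-\frac1{m_++m_-}.
\]
The function $|u_\pm|^2\Im m_\pm$ tends to $0$ at the corresponding endpoint, and
\begin{equation}\label{eq_flux}
\big(|u_\pm|^2\Im m_\pm\big)'=\mp|u_\pm|^2\Im Q,\qquad\Im Q=\eta/x .
\end{equation}
Hence $m_\pm$ and $g$ lie in the upper half-plane.

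We use standard Weyl--Titchmarsh theory \cite[Chapter 9]{Te} for the self-adjoint operator $-\partial x\partial-\nu x$, with the boundary condition that selects bounded solutions where $x=0$. The diagonal of its resolvent kernel is $g/x$, and
\begin{equation}\label{eq_poisson}
\Im g(\zeta)=\int\frac{\eta\,d\tau(\ep)}{|\ep-\zeta|^2},
\end{equation}
where $\tau/x$ is the diagonal, at the point $z$, of the spectral resolution.

On $(0,2z_*)$, the spectrum is discrete, and the masses of $\tau/x$ are the squares of the normalized eigenfunctions. By their numbers of zeros, $U_0,\dots,U_{N-1}$ are the first $N$ eigenfunctions. So $\tau$ agrees with the measure in \eqref{eq_tau} on $(-\infty,R]$, which is all we need.

For the model, \eqref{eq_beta} shows that $u_-^0=\Re(\beta u_+^0)$ for real $\zeta$, and then $(u_-^0)'u_+^0-u_-^0(u_+^0)'=-i\bar\beta/2\ne0$. Thus $g^0$ extends continuously to the real axis, where $\Im g^0=2zy^2/|\beta|^2$. Its measure is therefore the measure $\tau_z^0$ of \eqref{eq_tau}.

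To pass from Green's functions to measures, we use a form of Pleijel's inequality \cite{Pl}.

\begin{lemma}\label{lem_pleijel}
Let $g_1,g_2$ be holomorphic in the upper half-plane and related to positive measures $\tau_1,\tau_2$ by \eqref{eq_poisson}. Let $a<b$, and let $\Gamma$ be a path in that half-plane from $\zeta_1=a+i\eta_0$ to $\zeta_2=b+i\eta_0$. Then
\[
|(\tau_1-\tau_2)([a,b))|\lesssim\int_\Gamma|g_1-g_2|\,|d\zeta|+\eta_0\sum_{j=1}^2\big(\Im g_2+|g_1-g_2|\big)(\zeta_j).
\]
\end{lemma}

\begin{proof}
We have $|\frac\pi2\operatorname{sgn}t-\arctan t-\frac t{1+t^2}|\lesssim\frac1{1+t^2}$, where we set $\operatorname{sgn}0=-1$. Apply this with $t=(b-\ep)/\eta_0$ and with $t=(a-\ep)/\eta_0$, subtract, and integrate in $\ep$. For either pair $(g,\tau)$ this gives
\[
\Big|\pi\tau([a,b))-\Im\int_{\zeta_1}^{\zeta_2}g\,d\zeta+\eta_0\Re\big(g(\zeta_2)-g(\zeta_1)\big)\Big|\lesssim\eta_0\sum_{j=1}^2\Im g(\zeta_j).
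\]
Combine the two estimates and deform the segment to $\Gamma$.
\end{proof}

\subsection{An approximation lemma}
Let $\kappa=\sqrt Q$ be the root in the first quadrant. Define
\[
r_\pm=\frac{m_\pm-i\kappa}{m_\pm+i\kappa},\qquad\Delta(p,q)=\frac{|p-q|}{\sqrt{\Im p\,\Im q}}\quad(\Im p,\Im q>0).
\]
The quantity $\Delta$ is a function of the hyperbolic distance. Its use for Weyl functions goes back at least to \cite{BP}.

\begin{lemma}\label{lem_approx}
Let $J$ be the closed interval with endpoints $z$ and $z_1$, where $\pm(z_1-z)>0$, and suppose that $x>0$ on $J$. Put $B=3\max_J|\kappa|/\Re\kappa$. For both equations,
\begin{equation}\label{eq_r}
|r_\pm(z)|\le B\exp\Big(-2\int_J\Im\kappa\Big)+B^2\int_J\Big|\frac{Q'}Q\Big| .
\end{equation}
Moreover,
\begin{equation}\label{eq_Delta}
\Delta(m_\pm,m^0_\pm)(z)\le\max\Big\{\Delta(m_\pm,m_\pm^0)(z_1),\ \max_J\Delta(Q,Q^0)\Big\}.
\end{equation}
\end{lemma}

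\begin{proof}
We treat the sign $+$ and omit it from the notation. The other sign follows by reversing the variable. Since $|m+i\kappa|\ge\Re\kappa$, we have $|r|\le B$. The Riccati equation $m'=-m^2-\kappa^2$ becomes
\[
r'=-2i\kappa r-\frac{Q'}{4Q}(1-r^2).
\]
Variation of constants, starting from $z_1$, gives \eqref{eq_r}.

The Wronskian $(m-m^0)uu^0$ has derivative $(Q^0-Q)uu^0$. So its modulus at $z$ is at most the right side of \eqref{eq_Delta} multiplied by
\[
\big(|uu^0|\sqrt{\Im m\,\Im m^0}\big)(z_1)+\int_J|uu^0|\sqrt{\Im Q\,\Im Q^0}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq_flux}, this factor is at most $(|uu^0|\sqrt{\Im m\,\Im m^0})(z)$.
\end{proof}

We record three consequences. First, suppose that $x\ge M\ge8\br\zeta$ on $J$. Then $\kappa=\frac12+O(\br\zeta/M)$, $B\lesssim1$ and $2\Im\kappa\ge\eta/x$. Since $x$ has at most two intervals of monotonicity, $\int_J|Q'/Q|\lesssim\br\zeta/M$. Hence, for both equations,
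\begin{equation}\label{eq_m}
\Big|m_\pm(z)-\frac i2\Big|\lesssim\exp\Big(-\eta\int_J\frac1x\Big)+\frac{\br\zeta}M,
\end{equation}
provided that the right side is below a suitable absolute constant.

Second, the model satisfies
\begin{equation}\label{eq_g0}
\Im g^0(\zeta)\lesssim\min\{z,\br\zeta\}.
\end{equation}
Indeed, the density of $\tau_z^0$ is $O(z)$ by \eqref{eq_ybeta}, so $\Im g^0\lesssim z$. If $z/\br\zeta$ is large, let $z_1\to\infty$ in \eqref{eq_m}. This gives $\Im m_+^0\ge1/4$, and so $|g^0|\le4$.

Third, let $a<b$ and $A=1+|a|+|b|$. Suppose that $x$ increases on $[z_M,z]$, and set $M=x(z_M)$ and $D=\int_{z_M}^z1/x$. If $M/A$ and $AD$ exceed a large absolute constant $C$, then, for both equations,
\begin{equation}\label{eq_flat}
\Big|\tau([a,b))-\frac{b-a}\pi\Big|\lesssim\frac{A^2}M+\frac1D .
\end{equation}
To prove this, take $\eta_0=C/D$. Let $\Gamma$ consist of two vertical segments joined by a horizontal one at height $A$. Apply \eqref{eq_m} to $m_-$ with $J=[z_M,z]$. Apply it to $m_+$ with $J=[z,2z_*-z_M]$, or with $z_1\to\infty$ for the model. We obtain $g=i+O(e^{-\eta D}+A/M)$ on $\Gamma$. Now use Lemma \ref{lem_pleijel} with $g_2=i$ and $d\tau_2=d\ep/\pi$, noting that $Ae^{-AD}\le1/D$.

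\subsection{Proof of Lemma \ref{lem_prof}}
The function
\[
f_x(r)=\frac{e^{i\frac x2\tanh\frac r2}}{2\cosh\frac r2}
\]
satisfies $\|f_x\|_2=1$, $\|\partial_rf_x\|_2\le\br x$, $\|\partial_xf_x\|_2\le1/2$ and $f_{-x}=\overline{f_x}$. So (a) follows from Plancherel's theorem.

The first bound in (b) is \eqref{eq_g0} on the real axis. For $x,\ep\ge0$ we have $y^2\le1$, so $1-\Phi_0(x)\le\int_0^\infty w=1/2$. Positivity holds because $\psi_x$ is real analytic and not identically zero.

In (c), we may assume that $q=x/\br a$ is large, since otherwise the claim is trivial. By Fubini's theorem,
\[
x\big(1-\Phi_a(x)\big)-2\int_a^\infty\Lambda=2\pi\int_a^\infty w(b)\Big(\tau_x^0([a,b))-\frac{b-a}\pi\Big)\,db .
\]
For $b\le\br aq^{1/4}$, apply \eqref{eq_flat} with $M=\br aq^{1/2}$ and $D=\frac12\log q$. This range contributes $O(\br aq^{-1/2}+1/\log q)$. For larger $b$, the parenthesis is $O(b^2)$ by \eqref{eq_g0}, and the contribution is $O(e^{-q^{1/4}})$. Finally, $2\int_a^\infty\Lambda=\frac1\pi\log(1+e^{-2\pi a})$. \qed

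\subsection{Proof of Lemma \ref{lem_weyl}}
Put $A=1+|a|+|b|$, so that $A\le3L\br x$. Near the edge, we compare the two equations directly. Away from it, we show that their Green's functions have the same leading term.

\textbf{Case 1}: $x\le c^{1/8}$. Take $s=z$, which is admissible by \eqref{eq_xz}. Let $\eta_0=C/L$ with $C$ large. Let $\Gamma$ consist of two vertical segments joined by a horizontal one at height $1$. Both the length of $\Gamma$ and $\br\zeta$ on $\Gamma$ are at most $c^{1/6}$.

Apply \eqref{eq_m} on $J=[\sqrt c,c]$, where $\int_J1/x\ge L/3$. At the point $\sqrt c$, both $m_+$ and $m_+^0$ equal $\frac i2+O(e^{-\eta L/3}+c^{-1/3})$. At a point $t\in(0,\sqrt c]$, \eqref{eq_xz} gives $|Q-Q^0|\lesssim(|\zeta|+1/t)/c$, and so
\[
\Delta(Q,Q^0)\lesssim\frac{|\zeta|t+1}{c\eta}\lesssim Lc^{-1/3}.
\]
As $t\to0$, the imaginary parts of $m_-=-x'/(2x)-Y'/Y$ and of $m_-^0$ tend to $\eta$, while the limit of $m_--m_-^0$ is $O(1/c)$. By \eqref{eq_Delta}, for both signs,
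\[
\Delta(m_\pm,m_\pm^0)(z)\lesssim e^{-\eta L/3}+Lc^{-1/3}.
\]

By the Cauchy--Schwarz inequality, the same bound holds for $\Delta(m_++m_-,m_+^0+m_-^0)$, which equals $\Delta(g,g^0)$. In particular $\Im g\asymp\Im g^0$, and \eqref{eq_g0} gives
\[
|g-g^0|\lesssim\big(e^{-\eta L/3}+Lc^{-1/3}\big)\min\{x,A\}\qquad\text{on }\Gamma .
\]
The factor in parentheses has integral $O(1/L)$ over $\Gamma$. Lemma \ref{lem_pleijel} and \eqref{eq_g0} finish this case.

In the remaining cases we take $s=x$. That is, we evaluate the model at the point where its potential equals $Q(z)$.

\textbf{Case 2}: $x>c^{1/8}$ and $A\le x/(2L)$. We use \eqref{eq_flat} with $M=LA$. For both equations, $x'^2\le1+2x/c$, and hence
\[
D\ge\int_M^x\frac{dt}{t\sqrt{1+2t/c}} .
\]
If $A\le c^{1/16}$, integration up to $c^{1/8}$ gives $D\gtrsim L$. Otherwise, integration up to $2M$ gives $1/D\lesssim1+\sqrt{LA/c}$. Either way, $1/D\lesssim A/L$. So $\tau([a,b))$ and $\tau^0_x([a,b))$ both equal $(b-a)/\pi+O(A/L)$.

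\textbf{Case 3}: $x>c^{1/8}$ and $A>x/(2L)$. It suffices to obtain the bound $O(x/L^2)$. Let $\Gamma$ be the horizontal segment at height $\eta_0=x/L^4$.

For both equations, the inequality $x'^2\le1+2x/c$ shows that the coefficient $x$ changes by at most a factor $2$ within distance $L^6$ of the point of evaluation. On that interval,
\[
L^{-4}\lesssim\Im Q\le|Q|\lesssim L,\qquad|Q'|\lesssim Lx^{-1/2}.
\]
Since $2\Re\kappa\,\Im\kappa=\Im Q$, it follows that $\Re\kappa,\Im\kappa\gtrsim L^{-9/2}$ and $B\lesssim L^5$. By \eqref{eq_r},
\[
|r_\pm|\lesssim L^5e^{-L}+L^{21}x^{-1/2}\lesssim L^{-5}.
\]
Thus $g$ and $g^0$ both equal $\frac i{2\kappa}(1+O(L^{-5}))$, with the same value of $\kappa$, and $|\kappa|\ge L^{-2}$. Lemma \ref{lem_pleijel} gives
\[
|(\tau-\tau_x^0)([a,b))|\lesssim AL^{-3}+\eta_0L^2\lesssim x/L^2,
\]
which completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{AR} L. D. Abreu and J. L. Romero, \emph{MSE estimates for multitaper spectral estimation and off-grid compressive sensing}, IEEE Trans. Inform. Theory 63 (2017); arXiv:1703.08190.

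\bibitem{AnR} J. And\'en and J. L. Romero, \emph{Multitaper estimation on arbitrary domains}, arXiv:1812.03225.

\bibitem{BP} S. V. Breimesser and D. B. Pearson, \emph{Asymptotic value distribution for solutions of the Schr\"odinger equation}, Math. Phys. Anal. Geom. 3 (2000).

\bibitem{DW} M. A. Davenport and M. B. Wakin, \emph{Compressive sensing of analog signals using discrete prolate spheroidal sequences}, Appl. Comput. Harmon. Anal. 33 (2012).

\bibitem{HL} J. A. Hogan and J. D. Lakey, \emph{Frame properties of shifts of prolate spheroidal wave functions}, Appl. Comput. Harmon. Anal. 39 (2015).

\bibitem{KRD1} S. Karnik, J. Romberg and M. A. Davenport, \emph{Improved bounds for the eigenvalues of prolate spheroidal wave functions and discrete prolate spheroidal sequences}, arXiv:2006.00427.

\bibitem{KRD2} S. Karnik, J. Romberg and M. A. Davenport, \emph{Thomson's multitaper method revisited}, arXiv:2103.11586.

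\bibitem{LW} H. J. Landau and H. Widom, \emph{Eigenvalue distribution of time and frequency limiting}, J. Math. Anal. Appl. 77 (1980).

\bibitem{DLMF} F. W. J. Olver et al. (eds.), \emph{NIST Handbook of Mathematical Functions}, Cambridge University Press, 2010.

\bibitem{Pl} \AA. Pleijel, \emph{On a theorem by P. Malliavin}, Israel J. Math. 1 (1963).

\bibitem{RS} J. L. Romero and M. Speckbacher, \emph{Spectral-norm risk rates for multi-taper estimation of Gaussian processes}, arXiv:2110.06625.

\bibitem{Sl65} D. Slepian, \emph{Some asymptotic expansions for prolate spheroidal wave functions}, J. Math. and Phys. 44 (1965).

\bibitem{Sl78} D. Slepian, \emph{Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: the discrete case}, Bell System Tech. J. 57 (1978).

\bibitem{Sz} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\bibitem{Te} G. Teschl, \emph{Mathematical Methods in Quantum Mechanics}, 2nd ed., American Mathematical Society, 2014.

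\bibitem{Th} D. J. Thomson, \emph{Spectrum estimation and harmonic analysis}, Proc. IEEE 70 (1982).

\bibitem{Wu} H.-T. Wu, \emph{Asymptotic zero-centered spectral localization of the weighted taper in Thomson's multitaper $F$-test}, arXiv:2611.01941.

\end{thebibliography}

\end{document}
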